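# ONE INEQUALITY FOR TWO BOUNDS: A SHORT PROOF OF EXACT GROUP RECOVERY BY WARD COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph coarsener detects a group when it contracts exactly that group into a supernode. Anonymous (2026) proved that screened Ward coarsening does so if its target subspace has sufficiently high capture and low confusability. The guarantee rests on an upper bound for merges inside the group and a lower bound for merges across its boundary, and its proof uses six auxiliary results. We prove the same theorem, with the same hypotheses and constants, from one lemma that needs only Pythagoras and Cauchy–Schwarz. Each bound is a substitution into this lemma. The block-distortion factor and the matrix inequalities that control it are no longer needed. The argument also gives a sharper internal bound.

## 1 INTRODUCTION

Graph coarsening merges nodes while approximately preserving a subspace of signals (Loukas, 2019). Anonymous (2026) learns this subspace so that groups of interest, such as fraud rings, become supernodes of a greedy hierarchy in the style of Ward (1963). The main guarantee of that paper, its Theorem 11, gives a condition under which a group is completed before any of its members is merged with an outside node.

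The original proof handles the two kinds of merges by different routes. Boundary merges go through an effective resistance. Internal merges go through the screened operator norm of a Euclidean projector. That norm is rewritten as the top eigenvalue of a product of compressed matrices, bounded by a matrix inequality of Kantorovich type, and converted into an angle.

In this note, we treat both kinds at once. A merge eliminates a single direction, and to locate this direction it suffices to exhibit one vector that annihilates every signal surviving the merge. We call such a vector a *witness*. Our contributions are:

- **A single merge inequality.** Any witness yields a bound on the Ward score. The target projector gives the lower bound, and its complement gives the upper bound.
- **Exact recovery at full strength.** Two explicit witnesses give the original constants. Beyond inner-product geometry, we use only the spectral theorem for symmetric matrices.
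- **A group-specific constant.** Optimizing the scale of the internal witness replaces a graph-wide spectral constant by one that is never worse.

## 2 RELATED WORK

**Exact recovery by coarsening.** The only earlier proof we know is that of Anonymous (2026, App. D.6), which relies on Props. 9 and 12 and Lemmas 10, 20, 21 and 22 of that paper. We keep its boundary vector (Lemma 22), its concluding greedy argument, and two short observations: a merge removes one dimension (Lemma 20), and an internal contrast is a fluctuation (Lemma 10). All four are verified below. We dispense with the Euclidean block projector, the distortion factor and its operator bound, the projector update formula, and the two-sided trigonometric comparison of scores.

**Angles under two inner products.** Our internal estimate amounts to an instance of Wielandt's inequality (Wielandt, 1953; Lin & Sinnamon, 2012). We obtain it directly by the classical device of choosing a scalar $c$ to minimize $\|I-cT\|$, familiar from Richardson iteration and operator trigonometry (Gustafson & Rao, 1997). The Cauchy–Schwarz step in our lemma is a standard route to Krein's triangle inequality for angles (see Castano et al., 2014). Neither device is new, and neither inequality is assumed here. Our contribution is the reduction of the recovery theorem to these two steps.

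**Contraction and effective resistance.** Bravo-Hermsdorff & Gunderson (2019) describe edge contraction as a rank-one change of the Laplacian pseudoinverse along the electrical potential of the edge. The screened version of this potential appears in the boundary case.

## 3 PRELIMINARIES AND PAPER ROADMAP

The setting is that of Anonymous (2026), in lighter notation.

**Graph and screened geometry.** Let $(\mathcal V,\mathcal E,W)$ be a connected undirected graph on $N$ nodes with nonnegative weights. Put
$$D=\operatorname{diag}(d_i)=\operatorname{diag}((W+I)\mathbf 1),\qquad L=I-D^{-1/2}(W+I)D^{-1/2},$$
and $\operatorname{vol}(A)=\sum_{i\in A}d_i$. The eigenvalues of $L$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{\max}$, and $D^{1/2}\mathbf 1$ spans its kernel. Fix $\tau>0$ and set
$$M=L+\tau I,\qquad \langle x,y\rangle=x^\top My,\qquad \|x\|^2=\langle x,x\rangle .$$
Norms, orthogonality and projectors always refer to this inner product. Euclidean products are written with a transpose. Define
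$$\alpha=\tau+\lambda_1,\qquad \beta=\tau+\lambda_{\max},\qquad \eta_\star=\frac{4\alpha\beta}{(\alpha+\beta)^2}.$$
In the original notation, $\eta_\star=\bar\mu_\tau^{-2}$.

**Group and target.** Let $\mathcal S$ be a nonempty connected proper subset of $\mathcal V$, and let $r=\operatorname{vol}(\mathcal S)/\operatorname{vol}(\mathcal V)$. Write $\partial\mathcal S$ for its boundary edges and $\operatorname{cut}(\mathcal S)$ for their total weight. The group direction is
$$\widehat v_{\mathcal S}=\frac{D^{1/2}(\mathbf 1_{\mathcal S}-r\mathbf 1)}{\sqrt{E_{\mathcal S}}},\qquad E_{\mathcal S}=\operatorname{cut}(\mathcal S)+\tau\operatorname{vol}(\mathcal S)(1-r).$$
It has unit norm because $\|D^{1/2}f\|^2=\sum_{\{i,j\}\in\mathcal E}W_{ij}(f_i-f_j)^2+\tau\sum_i d_if_i^2$. The internal fluctuations form the space
$$\mathcal F_{\mathcal S}=\{w:\operatorname{supp}(w)\subseteq\mathcal S,\ w^\top D^{1/2}\mathbf 1=0\}.$$
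The last condition may equally be written $w^\top\widehat v_{\mathcal S}=0$, since $\widehat v_{\mathcal S}$ is a positive multiple of $D^{1/2}\mathbf 1$ on $\mathcal S$.

Let $\mathcal R\subseteq\mathbb R^N$ be any target subspace, learned or not, with orthogonal projector $Q_{\mathcal R}$. *Capture* and *confusability* are
$$C_{\mathcal S}=\|Q_{\mathcal R}\widehat v_{\mathcal S}\|^2,\qquad \chi_{\mathcal S}=\max_{w\in\mathcal F_{\mathcal S},\ \|w\|=1}\|Q_{\mathcal R}w\|^2,$$
with $\chi_{\mathcal S}=0$ for a singleton. For a boundary edge $e=(i,j)$ with $i\in\mathcal S$, put
$$q_e=D^{-1/2}(\mathbf e_i-\mathbf e_j),\qquad R_e=q_e^\top M^{-1}q_e,\qquad \zeta_e^2=\frac1{E_{\mathcal S}R_e},$$
and let $\kappa_{\mathcal S}=\min_{e\in\partial\mathcal S}\zeta_e^2$.

**Ward score.** Let $A,B$ be adjacent blocks of a partition. Let $\mathcal A$ be the space of signals $D^{1/2}f$ with $f$ constant on each block, and let $\mathcal A'$ be the corresponding space after $A$ and $B$ are merged. The contrast
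$$h=D^{1/2}\left(\frac{\mathbf 1_A}{\operatorname{vol}(A)}-\frac{\mathbf 1_B}{\operatorname{vol}(B)}\right)\in\mathcal A$$
satisfies $h^\top D^{1/2}f=f|_A-f|_B$ for every such $f$. Hence
$$\mathcal A'=\{x\in\mathcal A:h^\top x=0\}\tag{1}$$
is a hyperplane of $\mathcal A$ that does not contain $h$. The *eliminated direction* $\widehat h$ is the normalized component of $h$ orthogonal to $\mathcal A'$, so it is a unit normal to $\mathcal A'$ within $\mathcal A$. The Ward score is
$$s(A,B)=\|Q_{\mathcal R}\widehat h\|^2 .$$
The greedy hierarchy begins with singletons and merges an adjacent pair of least score until one block remains. Ties are broken arbitrarily.

A partition is *$\mathcal S$-clean* if $\mathcal S$ is a union of its blocks. An adjacent pair is then *internal* when both blocks lie in $\mathcal S$, and *boundary* when exactly one does.

**Paper roadmap.** Sec. 4.1 states the merge inequality, and Sec. 4.2 applies it to exact recovery. App. A contains the proofs.

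## 4 WARD SCORES THROUGH WITNESSES

### 4.1 THE MERGE INEQUALITY

The direction $\widehat h$ depends on the entire partition. We avoid computing it by comparing it with a signal whose relation to the target is already known.

**Definition 1.** A *witness* for the merge of $A$ and $B$ is a vector $p\in\mathbb R^N$ with $p^\top y=0$ for all $y\in\mathcal A'$. Equivalently, $M^{-1}p\perp\mathcal A'$.

For $a,b\in[0,1]$, write
$$\Psi(a,b)=\Big[\sqrt{ab}-\sqrt{(1-a)(1-b)}\Big]_+^2 .$$

**Lemma 2** (Merge inequality)**.** *Let $x\in\mathcal A$ be a unit vector, $p$ a witness, $Q$ an orthogonal projector, and $a,b\in[0,1]$. If $\|x-M^{-1}p\|^2\le1-a$ and $\|Qx\|^2\ge b$, then*
$$\|Q\widehat h\|^2\ge\Psi(a,b).$$

The vector $M^{-1}p$ need not belong to $\mathcal A$. We may therefore choose $p$ by looking at $A$ and $B$ alone, which makes the resulting bounds uniform over partitions. The proof is in App. A.1.

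### 4.2 EXACT GROUP RECOVERY

**Theorem 3** (Anonymous, 2026, Theorem 11)**.** *At every $\mathcal S$-clean partition,*
$$s(A,B)\le U_{\mathcal S}:=1-\Psi(\eta_\star,1-\chi_{\mathcal S})\qquad\text{for internal pairs},\tag{2}$$
$$s(A,B)\ge L_{\mathcal S}:=\Psi(\kappa_{\mathcal S},C_{\mathcal S})\qquad\text{for boundary pairs}.\tag{3}$$
*If $U_{\mathcal S}<L_{\mathcal S}$, then $\mathcal S$ is a block of the greedy hierarchy before the first merge across its boundary.*

The two bounds come from the following substitutions in Lemma 2, which are checked in App. A.2.

| Pair | $x$ | $p$ is a multiple of | $Q$ | $a$ | $b$ |
|---|---|---|---|---|---|
| Internal | $h/\lVert h\rVert$ | $h$ | $I-Q_{\mathcal R}$ | $\eta_\star$ | $1-\chi_{\mathcal S}$ |
| Boundary | $\widehat v_{\mathcal S}$ | $q_e$ | $Q_{\mathcal R}$ | $\kappa_{\mathcal S}$ | $C_{\mathcal S}$ |

**A group-specific constant.** The proof of Eq. 2 uses the same multiplier for every normalized contrast. Choosing the best multiplier each time gives the following refinement (App. A.3).

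**Proposition 4.** *For $|\mathcal S|\ge2$, Theorem 3 remains true with $\eta_\star$ replaced by*
$$\eta_{\mathcal S}:=\min_{w\in\mathcal F_{\mathcal S},\ \|w\|=1}\frac{(w^\top w)^2}{w^\top M^{-1}w}\in[\eta_\star,1].$$

For example, suppose $\mathcal S$ is a unit-weight clique whose members have identical columns in $W+I$. Then $Mw=(1+\tau)w$ on $\mathcal F_{\mathcal S}$, so $\eta_{\mathcal S}=1$. The internal bound becomes $s(A,B)\le\chi_{\mathcal S}$, whatever the rest of the graph.

**Conclusion.** The two score bounds behind exact group recovery are instances of one inequality. The graph enters through an explicit witness for each kind of merge, and no estimate of the coarsening operator is required.

## AI USE STATEMENT

An AI model wrote this note, including its proofs. They have not been checked by a proof assistant.

## REFERENCES

Anonymous. Beyond node classification: Group detection through learned graph coarsening. Under review at *ICLR 2027*, 2026.

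Gecia Bravo-Hermsdorff and Lee M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2019.

Diego Castano, Vehbi E. Paksoy, and Fuzhen Zhang. Angles, triangle inequalities, correlation matrices and metric-preserving and subadditive functions. *arXiv preprint arXiv:1407.2800*, 2014.

Karl E. Gustafson and Duggirala K. M. Rao. *Numerical Range: The Field of Values of Linear Operators and Matrices*. Springer, 1997.

Minghua Lin and Gord Sinnamon. The generalized Wielandt inequality in inner product spaces. *arXiv preprint arXiv:1201.6294*, 2012.

Andreas Loukas. Graph reduction with spectral and cut guarantees. *Journal of Machine Learning Research*, 20(116):1–42, 2019.

Joe H. Ward, Jr. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58(301):236–244, 1963.

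Helmut Wielandt. Inclusion theorems for eigenvalues. *National Bureau of Standards Applied Mathematics Series*, 29:75–78, 1953.

## A PROOFS

### A.1 PROOF OF LEMMA 2

*Proof.* Let $t=\langle x,\widehat h\rangle$. The sign of $\widehat h$ does not affect the claim, so assume $t\ge0$. Since $\widehat h$ is a unit normal to $\mathcal A'$ within $\mathcal A$, we have $x-t\widehat h\in\mathcal A'$. Also $t\widehat h-M^{-1}p\perp\mathcal A'$. By Pythagoras,
$$1-t^2=\|x-t\widehat h\|^2\le\|x-M^{-1}p\|^2\le1-a,$$
so $t\ge\sqrt a$.

Let $u=\|Qx\|\ge\sqrt b$. If $u=0$, then $b=0$ and $\Psi(a,b)=0$. Otherwise $y=Qx/u$ is a unit vector in the range of $Q$ with $\langle x,y\rangle=u$, and Cauchy–Schwarz gives
$$\begin{aligned}
\|Q\widehat h\|\ge\langle\widehat h,y\rangle&=tu+\langle\widehat h-tx,\ y-ux\rangle\\
&\ge tu-\sqrt{(1-t^2)(1-u^2)}\ \ge\ \sqrt{ab}-\sqrt{(1-a)(1-b)}.
\end{aligned}$$
Take positive parts and square. □

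### A.2 PROOF OF THEOREM 3

*Proof.* **Internal pairs.** Take $x=h/\|h\|$ and $p=cx$, where $c=2\alpha\beta/(\alpha+\beta)$. By Eq. 1, $p$ is a witness and $x^\top D^{1/2}\mathbf 1=0$. Thus $x$ is a sum of mutually orthogonal eigenvectors of $M$ with eigenvalues $m\in[\alpha,\beta]$. The map $I-cM^{-1}$ multiplies each of them by $1-c/m$, which increases from $-\frac{\beta-\alpha}{\beta+\alpha}$ to $\frac{\beta-\alpha}{\beta+\alpha}$ on this interval. Therefore
$$\|x-cM^{-1}x\|^2\le\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^2=1-\eta_\star .\tag{4}$$
Since $A,B\subseteq\mathcal S$, we also have $x\in\mathcal F_{\mathcal S}$, so $\|(I-Q_{\mathcal R})x\|^2\ge1-\chi_{\mathcal S}$. Lemma 2 with $Q=I-Q_{\mathcal R}$ gives $1-s(A,B)\ge\Psi(\eta_\star,1-\chi_{\mathcal S})$, which is Eq. 2.

**Boundary pairs.** Take $x=\widehat v_{\mathcal S}$, which lies in $\mathcal A$ because the partition is clean. Choose an edge $e=(i,j)\in\partial\mathcal S$ joining the two blocks. The identity $q_e^\top D^{1/2}f=f_i-f_j$ shows that $q_e$ is a witness and that $q_e^\top x=E_{\mathcal S}^{-1/2}$. For the witness $p=q_e/(R_e\sqrt{E_{\mathcal S}})$, both $p^\top x$ and $p^\top M^{-1}p$ equal $\zeta_e^2$. Hence
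$$\|x-M^{-1}p\|^2=1-2p^\top x+p^\top M^{-1}p=1-\zeta_e^2\le1-\kappa_{\mathcal S},$$
and in particular $\kappa_{\mathcal S}\le1$. Since $\|Q_{\mathcal R}x\|^2=C_{\mathcal S}$, Lemma 2 with $Q=Q_{\mathcal R}$ gives Eq. 3.

**Recovery.** The hierarchy ends with the single block $\mathcal V$, so some merge crosses the boundary of $\mathcal S$. Just before the first such merge the partition is clean, so that merge has score at least $L_{\mathcal S}$. If $\mathcal S$ still consisted of several blocks, two of them would be adjacent, because $\mathcal S$ is connected. Their score would be at most $U_{\mathcal S}<L_{\mathcal S}$, contradicting the greedy choice. So $\mathcal S$ is already a block. □

### A.3 PROOF OF PROPOSITION 4

*Proof.* For a unit vector $w\in\mathcal F_{\mathcal S}$, minimizing a quadratic in $c$ gives
$$\min_{c\in\mathbb R}\|w-cM^{-1}w\|^2=1-\frac{(w^\top w)^2}{w^\top M^{-1}w}.$$
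Eq. 4 used only $\|x\|=1$ and $x^\top D^{1/2}\mathbf 1=0$, so this minimum lies in $[0,1-\eta_\star]$. Thus $\eta_{\mathcal S}\in[\eta_\star,1]$. In the internal case of App. A.2, take the minimizing $c$ for $w=x$. Then Eq. 4 is replaced by $\|x-cM^{-1}x\|^2\le1-\eta_{\mathcal S}$, and the rest of the proof is unchanged. □
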